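\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Reg}{\overline{\mathcal R}}
\newcommand{\M}{\mathcal M}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Price of Mixing in the Restless Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restless bandit problem with $k$ jointly stationary $\varphi$-mixing arms is considered, with regret measured against the highest stationary mean. Gr\"unew\"alder and Khaleghi obtained logarithmic regret with an algorithm that is given the sum of the mixing coefficients, and this sum multiplies the logarithm in their bound. It is shown here that, when the best arm is unique, dependence costs only an additive term. If all gaps are at least $\Delta$ and $\varphi_\tau\le 1/4$, the minimax regret after $n$ rounds is, up to universal constants,
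\[
\min\Bigl\{\sqrt{kn},\ \frac{k}{\Delta}\ln\Bigl(e+\frac{n\Delta^2}{k}\Bigr)+\sqrt{\frac{k\tau}{\Delta}}\Bigr\}.
\]
A single randomized algorithm, which knows only $k$, attains this rate. No Markov structure and no decay of the coefficients are assumed. Bounds for unequal gaps are also given, and the same algorithm is shown to attain the minimax rate under polynomial $\beta$-mixing. The proofs rest on a regret bound for individual pay-off sequences which improves as their fluctuations grow.
\end{abstract}

\section{Introduction}
In many applications of multi-armed bandits the pay-offs have memory. A radio channel that is congested now will probably still be congested a moment later, whether or not it is used. Such problems are called \emph{restless}. Their optimal policies are hard to compute, and a common relaxation is to compete with the arm of highest stationary mean.

Gr\"unew\"alder and Khaleghi \cite{GK} study this relaxation for jointly stationary $\varphi$-mixing pay-offs. Write $\Delta_i$ for the gap of arm $i$, and let $H=\sum_{i:\Delta_i>0}1/\Delta_i$ and $\|\varphi\|=\sum_m\varphi_m$. Their main theorem states that a batched UCB algorithm, given $\|\varphi\|$, has regret at most
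\begin{equation}\label{eq:GK}
32(1+8\|\varphi\|)H\ln n+(1+2\pi^2/3)\sum_i\Delta_i+\|\varphi\|\log n .
\end{equation}
They ask for a lower bound, and for an algorithm that does not take $\|\varphi\|$ as input.

Other work on dependent pay-offs also relies on prior knowledge. Zadorozhnyi, Blanchard and Carpentier \cite{ZBC} bound the gap-weighted number of suboptimal plays under a weaker notion of mixing with known rate. Fast mixing enters their bound as a factor, while a rate $m^{-\alpha}$ with $\alpha<1/2$ adds a term of order $\Delta^{1-1/\alpha}(\ln n)^{1/(2\alpha)}$. Known rates are also used for linear bandits \cite{Kh,ACFN}. For Markovian arms, the algorithms of \cite{TL,LLZ,HBAV} need bounds on the dynamics to reach logarithmic regret. Hira et al.\ \cite{HBAV} show that, in their model, rarely switching algorithms cannot reach it otherwise.

In this paper we answer both questions of \cite{GK} for problems with a unique best arm. We do not try to estimate the stationary means. Slow mixing hampers estimation because it produces long swings in the cumulative pay-offs, but a player who follows the swings profits from them. The costly situation turns out to be the opposite one, where the cumulative difference between two arms stays in a narrow strip. A single mixing coefficient controls how long this can last.

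\medskip\noindent Our main contributions are as follows.
\begin{itemize}
\item[i.] We give an algorithm whose regret on any fixed pay-off sequence is controlled by the reciprocal sizes of the swings between arms (Proposition~\ref{prop:path}).
\item[ii.] For a unique best arm, we deduce a regret bound of order $H\ln n+\sqrt{\tau H\ln k}$, where $\tau$ is the first lag with $\varphi_\tau\le1/4$ (Theorem~\ref{thm:main}). One always has $\tau\le1+4\|\varphi\|$, and $\|\varphi\|$ may be infinite.
\item[iii.] We prove a lower bound of order $H\ln n+\sqrt{\tau H}$ for large $n$ (Theorem~\ref{thm:lower}). Under a common lower bound on the gaps, we determine the minimax regret in all of $n,k,\Delta,\tau$, with no logarithmic slack (Corollary~\ref{cor:minimax}).
\item[iv.] We show that the same algorithm attains the minimax rate under polynomial $\beta$-mixing (Theorem~\ref{thm:beta}).
\end{itemize}
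Three limitations should be noted. Our algorithm is randomized, and our universal constants are large. Moreover, if several arms share the highest mean our bound grows like $\sqrt n$, so in that case it does not supersede \eqref{eq:GK}.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:prob} states the problem. The results are in Section~\ref{sec:res}, open problems in Section~\ref{sec:out}, and the longer proofs in the appendices.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notation.} We write $\chi$ for the indicator function, $x_+=\max\{x,0\}$, $\ln_+x=\ln\max\{x,1\}$ and $1/0=\infty$. The letters $c,C$ denote positive universal constants that may change from line to line, and $C_\gamma$ may depend on $\gamma$.

\paragraph{Mixing coefficients.} Let $X_t=(X_{t,1},\dots,X_{t,k})$, $t\ge1$, be a stationary process in $[0,1]^k$. Two events $U,V$ are \emph{$m$-separated} if $U\in\sigma(X_{1..u})$ and $V\in\sigma(X_{u+m..v})$ for some $u,v$.

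\begin{definition}
The coefficient $\varphi_m$ is the supremum of $|P(V|U)-P(V)|$ over $m$-separated events with $P(U)>0$. The coefficient $\beta_m$ is the supremum over $u,v$ of the total variation distance between the law of $(X_{1..u},X_{u+m..v})$ and the product of its two marginals.
\end{definition}
Both sequences are non-increasing, and $\beta_m\le\varphi_m$. If $\tau$ is the first lag with $\varphi_\tau\le1/4$, then $\|\varphi\|\ge(\tau-1)/4$.

\paragraph{A hidden chain.} Our examples use the \emph{$\lambda$-chain} $\zeta_1,\zeta_2,\dots$, where $\lambda\in[0,1)$. Here $\zeta_1$ is uniform on $[0,1]$. At each step the value is kept with probability $\lambda$, and is otherwise redrawn uniformly. A pay-off process is \emph{driven} by the chain if, given $\zeta$, the $X_{t,j}$ are independent Bernoulli variables with means $f_j(\zeta_t)$ for fixed functions $f_j$. Such a process is stationary. Since a redraw erases the past, it satisfies $\varphi_m\le\lambda^m$.

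\paragraph{Information inequalities.} We use Pinsker's inequality $|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P,Q)/2}$, the Bretagnolle--Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$, and the chain rule for relative entropy \cite[Ch.~14--15]{LS}. For $0\le\epsilon\le1/4$, the relative entropy between the Bernoulli laws with means $\frac12-\epsilon$ and $\frac12+\epsilon$ is $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$.

\section{Problem Formulation}\label{sec:prob}
There are $k\ge2$ arms. At time $t$ the player chooses an arm $\pi_t$ and receives $X_{t,\pi_t}$. The choice may depend on the pay-offs received so far and on private randomness independent of $X$. With $\mu_i=EX_{1,i}$ and $\mu^*=\max_i\mu_i$, the regret is
\[
\Reg_\pi(n)=n\mu^*-\sum_{t=1}^nEX_{t,\pi_t}.
\]
This is the quantity bounded in \eqref{eq:GK}. As shown in \cite{GK}, the regret against the best switching strategy exceeds it by at most $2n\varphi_1$.

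Let $\tau\ge1$ be an integer and let $\bD=(\Delta_2,\dots,\Delta_k)$ with $0\le\Delta_2\le\dots\le\Delta_k\le1$. We denote by $\M(\bD,\tau)$ the class of stationary processes with $\varphi_\tau\le1/4$ whose arms can be labelled so that $\mu_1-\mu_i\ge\Delta_i$ for all $i\ge2$. The player does not know this labelling. When all $\Delta_i$ equal $\Delta$ we write $\M(\Delta,\tau)$. Every jointly $\varphi$-mixing process belongs to $\M(\bD,\tau)$ for some $\tau$, with $\bD$ its vector of sorted gaps.

\section{Main Results}\label{sec:res}
Section~\ref{sec:ex} explains why counting suboptimal plays cannot give the right dependence on $\tau$. Section~\ref{sec:conf} establishes the property of mixing processes that we use instead. The algorithm and its regret bound follow in Section~\ref{sec:alg}, and the lower bounds in Section~\ref{sec:low}. Section~\ref{sec:beta} treats processes that need not be $\varphi$-mixing.

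\subsection{Regret and the Number of Suboptimal Plays}\label{sec:ex}
The analyses in \cite{GK,ZBC} go through the gap-weighted number of suboptimal plays. This quantity can be linear in $\tau$, whatever the policy.

\begin{example}
Let $\Delta\le1/8$ and $\lambda=4^{-1/\tau}$. One arm always pays $1/2$, and the other pays $\chi\{\zeta_t\le\frac12\pm\Delta\}$ with an unknown sign. Both processes lie in $\M(\Delta,\tau)$. On average, the first $t$ rounds involve at most $1+2t/\tau$ independent draws. Hence, for $t\le n:=\lfloor\tau/(128\Delta^2)\rfloor$, the relative entropy between the two laws of $X_{1..t}$ is at most $1/2$. By Pinsker's inequality, the two probabilities of playing the worse arm at time $t$ add up to at least $1/2$. For one of the signs, the expected gap-weighted count is therefore at least $n\Delta/4$, which is of order $\tau/\Delta$ for large $\tau$.
\end{example}
To reach $\sqrt{\tau/\Delta}$, a policy must make its suboptimal plays at times when they pay well.

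\subsection{Confinement of Partial Sums}\label{sec:conf}
Fix an arm $j$ with $\mu_1-\mu_j\ge\Delta>0$, and put
\[
D_t=X_{t,1}-X_{t,j},\qquad S_s=D_1+\dots+D_s,\qquad M(m)=\max_{s\le m}|S_s| .
\]
A window of consecutive rounds is \emph{$u$-confined} if all partial sums of $D_t$ over it, counted from its first round, lie in $[-u,u]$. Concentration of $S_m$ around its mean may take $\tau/\Delta^2$ rounds. Confinement, as we now show, ends after about $(u+\tau)/\Delta$ rounds. The use of a single coefficient at a level crossing follows the maximal inequalities of Peligrad \cite{Pel}.

\begin{lemma}\label{lem:median}
Suppose that $|P(U\cap V)-P(U)P(V)|\le P(U)/4+\Delta/16$ for all $\tau$-separated events. Then $P(M(m)\le u)<1/2$ whenever $u\ge0$ and $m\ge42(u+\tau)/\Delta$.
\end{lemma}
\begin{proof}
Let $\ell=\lceil u\rceil+\tau$ and $N=\lceil20/\Delta\rceil$. Since $N\ell\le42(u+\tau)/\Delta$, it is enough to treat $m=N\ell$. Assume that $P(M(m)\le u)\ge1/2$, and define
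\[
K_i=\max_{0\le i'\le i}\lfloor S_{i'\ell}/(2\ell)\rfloor,\qquad G_i=\{K_i>K_{i-1}\}.
\]
We have $K_0=0$, and the increments of $K_i$ are $0$ or $1$ because $|D_t|\le1$. Thus $\sum_{i=1}^NP(G_i)=EK_N>N\Delta/2-1$.

Let $V_i$ be the event that the window of length $m$ starting at round $i\ell+\tau$ is $u$-confined. By stationarity $P(V_i)\ge1/2$, so $P(G_i\cap V_i)\ge P(G_i)/4-\Delta/16$. On $G_i$ we have $S_{(i-1)\ell}<2\ell K_i$. Hence, on $G_i\cap V_i$,
\[
S_s<2\ell K_i+\ell+(\tau-1)+u\le2\ell(K_i+1)\qquad\text{for } i\ell\le s\le m,
\]
and none of $G_{i+1},\dots,G_N$ occurs. The events $G_i\cap V_i$ are therefore disjoint, which gives the contradiction
\[
1\ge\sum_{i=1}^NP(G_i\cap V_i)>\frac14\Bigl(\frac{N\Delta}2-1\Bigr)-\frac{N\Delta}{16}=\frac{N\Delta}{16}-\frac14\ge1.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:conf}
If $\varphi_\tau\le1/4$, then for all $u\ge0$ and $T\ge1$,
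\[
P(M(T)\le u)\le(3/4)^{\lfloor T\Delta/(84(u+\tau))\rfloor}\le C\Bigl(\frac{u+\tau}{T\Delta}\Bigr)^2 .
\]
\end{proposition}
\begin{proof}
Let $m=\lceil42(2u+\tau)/\Delta\rceil$. Start a window of length $m$ every $m+\tau-1\le84(u+\tau)/\Delta$ rounds. If $M(T)\le u$, every such window inside $1..T$ is $2u$-confined. By Lemma~\ref{lem:median} and $\tau$-separation, each window has conditional probability at most $\frac12+\frac14$ of being $2u$-confined, given that the earlier ones are.
\end{proof}

\subsection{An Approach Based on Handicaps}\label{sec:alg}
Algorithm~\ref{alg} works in blocks $I_r=\{2^r,\dots,2^{r+1}-1\}$. Within a block it follows the regularized leader with the Tsallis entropy, as in \cite{AB,ZS}, but each arm starts with a \emph{handicap} $x_j$. When an arm falls far behind, its estimated loss is reduced by a bonus $b_j$, and its handicap is raised by the same amount. A sixth of the handicap is carried into the next block. In this way the bonuses pay in advance for any handicap placed on the best arm, while the handicaps on the other arms limit the cost of exploration.

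Negative regret terms were obtained from increasing learning rates in \cite{ALNS}, and from bonuses tied to the sampling probabilities in \cite{FGMZ,DWZ}. The trade-off between a handicap $x$ and a cost $T/x$ is the one identified by Lattimore \cite{Lat}. What we add is the use of the bonuses as a record of past swings.

\begin{algorithm}[t]
\caption{Following the regularized leader with handicaps.}\label{alg}
\begin{algorithmic}[1]
\Require Number $k$ of arms
\State $x\gets0\in\mathbb R^k$
\For{$r=0,1,2,\dots$}
 \State $T\gets2^r$, \ $L\gets x$
 \For{$s=1,\dots,T$}
  \State $t\gets T+s-1$, \ $\kappa\gets5\sqrt T-s/\sqrt T$
  \State $p_j\gets\kappa^2/(L_j-\nu)^2$ for all $j$, where $\nu<\min_jL_j$ is such that $\sum_jp_j=1$
  \State $b_j\gets\bigl(\sqrt{T/p_j}-2\sqrt T-x_j\bigr)_+$ for all $j$
  \State Draw $\pi_t$ from $p$ and observe $X_{t,\pi_t}$
  \State $z_j\gets(1-X_{t,\pi_t})\bigl(\chi\{\pi_t=j\}/p_j-1\bigr)$ for all $j$
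  \State $L\gets L+z-b$, \ $x\gets x+b$
 \EndFor
 \State $x\gets x/6$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{swing} of arm $j$ against arm $1$ in block $r$ is
\[
M_{r,j}=\max_{t\in I_r}\Bigl|\sum_{s=2^r}^{t}(X_{s,1}-X_{s,j})\Bigr| .
\]
For non-negative $v_2,\dots,v_k$ define
\[
\Psi_T(v)=\min_{B\subseteq\{2,\dots,k\}}\Bigl(\sqrt{T|B|}+\sum_{j\ge2,\ j\notin B}\frac T{v_j}\Bigr).
\]
This function is non-increasing in each $v_j$, and it is at most $\sqrt{kT}$.

\begin{proposition}\label{prop:path}
For every deterministic sequence of pay-offs in $[0,1]^k$ and every $n\ge1$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^n(X_{t,1}-EX_{t,\pi_t})\le38\sqrt k+C\sum_{r:\,2^{r+1}\le n}\Psi_{2^r}(M_r).
\]
\end{proposition}
The proof is in Appendix~\ref{app:path}. By symmetry, arm $1$ can be any arm. Polylogarithmic bounds for individual sequences were obtained in \cite{SS,PL} when one arm keeps a linearly growing lead. Proposition~\ref{prop:path} needs no lead, since swings in either direction count. Combined with Proposition~\ref{prop:conf} it gives our main result, proved in Appendix~\ref{app:main}.

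\begin{theorem}[Regret Bound]\label{thm:main}
Let $n_i=\max\{i/\Delta_i^2,\ \tau/\Delta_i\}$. For every process in $\M(\bD,\tau)$ and every $n\ge1$, the regret of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Reg(n)\le C\sum_{i=2}^k\sqrt{\frac{\min\{n,n_i\}}{i}}+C\sum_{i:\,n_i<n}\frac{\ln(n/n_i)}{\Delta_i}.
\end{equation}
In particular, if $\Delta_2>0$ and $n\ge2$, then
\begin{equation}\label{eq:simple}
\Reg(n)\le C\sum_{i=2}^k\Bigl(\frac{\ln n}{\Delta_i}+\sqrt{\frac{\tau}{i\Delta_i}}\Bigr)\le C\bigl(H\ln n+\sqrt{\tau H\ln k}\bigr).
\end{equation}
\end{theorem}

\paragraph{Remark.} For $n\ge k$, the right side of \eqref{eq:simple} is at most $C(H\ln n+\|\varphi\|)$, so the product in \eqref{eq:GK} has become a sum. Theorem~\ref{thm:main} also gives logarithmic regret when $\varphi_m$ tends to zero arbitrarily slowly, in which case \eqref{eq:GK} is infinite.

\subsection{Lower Bounds}\label{sec:low}
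The term $\sqrt{\tau/\Delta}$ has a simple source. An arm may owe its whole gap to outages that last about $\tau$ rounds and occupy a fraction $\Delta$ of the time. Until the first outage, some $\tau/\Delta$ rounds in, the arm can be made as hard to tell from the best one as we like. Ito \cite{Ito} hides a gap in a similar way, using adversarial corruption.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $0<\Delta_2\le\dots\le\Delta_k\le1/4$. Let $\pi$ be any policy, possibly depending on $n$, $\bD$ and $\tau$, and let $R$ be the supremum of $\Reg_\pi(n)$ over $\M(\bD,\tau)$.
\begin{itemize}
\item[(a)] $\displaystyle R\ge\frac1{32}\sum_{i=2}^k\frac1{\Delta_i}\ln\frac{2n\Delta_i}{H}$, and this holds already over the i.i.d.\ members of the class.
\item[(b)] Put $m_i=\min\{n,\lceil\tau/\Delta_i\rceil\}$. If $\sum_im_i\le m_k^2$, then $R\ge\frac1{3200}\sqrt{\sum_im_i}$.
\end{itemize}
Consequently, $R\ge c(H\ln n+\sqrt{\tau H})$ for $n\ge\max\{(H/\Delta_2)^2,\tau/\Delta_2\}$.
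\end{theorem}

Thus \eqref{eq:simple} is optimal for these gap vectors and horizons, except possibly for the factor $\sqrt{\ln k}$ in its second term. For equal gaps, \eqref{eq:main} loses nothing.

\begin{corollary}\label{cor:minimax}
For $0<\Delta\le1/4$, $\tau\ge1$ and $n\ge16k$, the minimax regret $\inf_\pi\sup_{\M(\Delta,\tau)}\Reg_\pi(n)$ is within universal constant factors of
\[
\min\Bigl\{\sqrt{kn},\ \frac k\Delta\ln\Bigl(e+\frac{n\Delta^2}k\Bigr)+\sqrt{\frac{k\tau}\Delta}\Bigr\},
\]
and Algorithm~\ref{alg} attains this rate.
\end{corollary}
Both statements are proved in Appendix~\ref{app:low}.

\subsection{Strongly Dependent Pay-offs: Polynomial $\beta$-mixing}\label{sec:beta}
A bound on $\varphi_\tau$ restricts the future after every history, however unlikely. It excludes processes with rare regimes of unbounded persistence. Such processes can still be $\beta$-mixing, and Algorithm~\ref{alg} handles them without change.

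\begin{theorem}\label{thm:beta}
Let $0<\gamma\le1$, $0<\Delta\le1/4$ and $n\ge16k$. Consider the stationary processes with $\beta_m\le m^{-\gamma}$ for all $m$ whose best mean exceeds all other means by at least $\Delta$. Up to factors depending only on $\gamma$, the minimax regret over this class is
\[
\min\Bigl\{\sqrt{kn},\ \frac k\Delta\ln\Bigl(e+\frac{n\Delta^2}k\Bigr)+\sqrt{\frac{k}{\Delta^{1+1/\gamma}}}+\sqrt k\,n^{1/2-\gamma}\Bigr\},
\]
and Algorithm~\ref{alg} attains this rate.
\end{theorem}
The proof is in Appendix~\ref{app:beta}. For $\gamma=1$, and hence for any faster decay, this is the i.i.d.\ rate. For $1/2\le\gamma<1$ the regret remains logarithmic, with an additive term polynomial in $1/\Delta$. For $\gamma<1/2$ it is polynomial in $n$.

\section{Outlook}\label{sec:out}
We have determined the order of the minimax regret against the best arm when the gaps have a common lower bound. For unequal gaps, a factor of at most $\sqrt{\ln k}$ remains in the additive term, and we do not know whether $\sqrt{\tau H}$ is attainable. It is also open whether the bounds of this paper can be combined with logarithmic regret for tied best arms, and whether a deterministic policy can attain them. Finally, we have made no attempt to optimize the constants.

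\appendix
\section{Proof of Proposition~\ref{prop:path}}\label{app:path}
The pay-offs are fixed throughout this appendix, so every random variable takes finitely many values.

In the two lemmas below we consider one block of length $T$ and condition on the play before it. We number its rounds $s=1,\dots,T$ and write $M$ for its vector of swings. Let $p_s,b_s,z_s$ be the vectors computed in round $s$, and let $L_s,x_s$ be the values after that round, so that $L_0=x_0\ge0$. Put $\kappa_s=5\sqrt T-s/\sqrt T\in[4\sqrt T,5\sqrt T]$ and $w_{s,j}=x_{s,j}+2\sqrt T$. Then
\begin{equation}\label{eq:w}
w_{s,j}=\max\bigl\{w_{s-1,j},\sqrt{T/p_{s,j}}\bigr\},\qquad b_s=w_s-w_{s-1},\qquad L_m=2x_0-x_m+\sum_{s\le m}z_s .
\end{equation}
The vectors $p_s,b_s,w_s$ are determined before the draw in round $s$. Writing $E_s$ for the expectation over that draw, we have
\begin{equation}\label{eq:z}
\ip{p_s}{z_s}=0,\qquad z_{s,j}\ge-1,\qquad E_sz_{s,j}=\ip{p_s}{X_s}-X_{s,j},\qquad E_sz_{s,j}^2\le\frac1{p_{s,j}}-1 .
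\end{equation}

\subsection{Regret Within a Block}
\begin{lemma}\label{lem:block}
For $1\le m\le T$,
\[
E\sum_{s\le m}(X_{s,1}-X_{s,\pi_s})\le38\Psi_T(w_0)+\tfrac32x_{0,1}-\tfrac12Ex_{m,1}.
\]
\end{lemma}
\begin{proof}
For a probability vector $p$ let $h(p)=\sum_j\sqrt{p_j}-1$, and let $\Phi_\kappa(L)=\min_p\{\ip pL-2\kappa h(p)\}$. Completing the square in each $\sqrt{p_j}$ shows that, for every $\nu<\min_jL_j$,
\begin{equation}\label{eq:dual}
\Phi_\kappa(L)\ge\nu+2\kappa-\sum_j\frac{\kappa^2}{L_j-\nu}.
\end{equation}
Equality holds for the unique $\nu$ at which the numbers $\kappa^2/(L_j-\nu)^2$ sum to one, and these numbers form the minimizer. So $p_s$ attains $\Phi_{\kappa_s}(L_{s-1})$. Using $p_s$ as a candidate in $\Phi_{\kappa_{s-1}}(L_{s-1})$ gives
\begin{equation}\label{eq:kappa}
\Phi_{\kappa_s}(L_{s-1})\ge\Phi_{\kappa_{s-1}}(L_{s-1})+2h(p_s)/\sqrt T .
\end{equation}

\textbf{(i) One round.} Drop the index $s$ from $p,b,z,\kappa$. Put $y_j=L_{s-1,j}-\nu=\kappa/\sqrt{p_j}$ and $d=z-b$. Since $\kappa\ge4\sqrt T$, we have $b_j\le y_j/4$ and $z_j\ge-y_j/4$. Hence $y_j+d_j\ge y_j/2$, and \eqref{eq:dual} with the same $\nu$ yields
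\begin{align*}
\Phi_\kappa(L_s)-\Phi_\kappa(L_{s-1})&\ge\sum_j\Bigl(\frac{\kappa^2}{y_j}-\frac{\kappa^2}{y_j+d_j}\Bigr)=\sum_jp_j\Bigl(d_j-\frac{d_j^2}{y_j+d_j}\Bigr)\\
&\ge-\ip pb-\sum_j\frac{4p_j(z_j^2+b_j^2)}{y_j}\ \ge\ -2\ip pb-\frac1{\sqrt T}\sum_jp_j^{3/2}z_j^2 .
\end{align*}
By \eqref{eq:z},
\[
E_s\sum_jp_j^{3/2}z_j^2\le\sum_j\sqrt{p_j}(1-p_j)\le2\sum_j\sqrt{p_j}(1-\sqrt{p_j})=2h(p).
\]
This term is cancelled by \eqref{eq:kappa}. Sum over $s\le m$ and use $\Phi_{\kappa_m}(L_m)\le L_{m,1}$. With \eqref{eq:w} and \eqref{eq:z} we obtain
\begin{equation}\label{eq:sum}
E\sum_{s\le m}(X_{s,1}-X_{s,\pi_s})\le2x_{0,1}-Ex_{m,1}-\Phi_{\kappa_0}(x_0)+2E\sum_{s\le m}\ip{p_s}{b_s}.
\end{equation}

\textbf{(ii) The initial potential.} Let $B$ attain $\Psi_T(w_0)$. As $h(p)\le\sum_{j\ge2}\sqrt{p_j}$,
\[
-\Phi_{\kappa_0}(x_0)\le\max_p\sum_{j\ge2}\bigl(10\sqrt{Tp_j}-p_jx_{0,j}\bigr).
\]
The terms with $j\in B$ add up to at most $10\sqrt{T|B|}$. Each other term is at most $12\sqrt{Tp_j}-p_jw_{0,j}\le36T/w_{0,j}$.

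\textbf{(iii) The bonuses.} If $b_{s,j}>0$, then $p_{s,j}=T/w_{s,j}^2\le1/4$. For arm $1$ this gives $2\sum_{s\le m}p_{s,1}b_{s,1}\le\frac12(x_{m,1}-x_{0,1})$. For every arm it gives $p_{s,j}b_{s,j}\le T/w_{s-1,j}-T/w_{s,j}$. Telescoping from $s=1$ and from $s=2$, respectively,
\[
\sum_{s\le m}p_{s,j}b_{s,j}\le\frac T{w_{0,j}},\qquad
\sum_{s\le m}p_{s,j}b_{s,j}\le p_{1,j}b_{1,j}+\frac T{w_{1,j}}\le2\sqrt{Tp_{1,j}} .
\]
The second bound sums over $j\in B$ to at most $2\sqrt{T|B|}$. We use the first for the remaining $j\ge2$. Substituting (ii) and (iii) into \eqref{eq:sum} proves the lemma.
\end{proof}

\subsection{Swings Produce Handicaps}
\begin{lemma}\label{lem:swing}
Let $\bar x=Ex_{T,1}$. Then $E\Psi_T(w_T)\le97\Psi_T(M)+6\sqrt{\bar x\,\Psi_T(M)}$.
\end{lemma}
\begin{proof}
Write $w=w_T$. Define $Z_{m,j}=\sum_{s\le m}(z_{s,j}-E_sz_{s,j})$, $Z_j^*=\max_{m\le T}|Z_{m,j}|$ and $Q_j=6w_j+Z_j^*$.

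\textbf{(i) A bound on the swing.} By \eqref{eq:w} and \eqref{eq:z},
\[
\sum_{s\le m}(X_{s,1}-X_{s,j})=(L_{m,j}-L_{m,1})-(2x_{0,j}-x_{m,j})+(2x_{0,1}-x_{m,1})-Z_{m,j}+Z_{m,1}.
\]
For $m<T$ we have $|L_{m,j}-L_{m,1}|=\kappa_{m+1}|p_{m+1,j}^{-1/2}-p_{m+1,1}^{-1/2}|\le5w_j+5w_1$. Also $|2x_{0,i}-x_{m,i}|\le x_{m,i}\le w_i-2$ for every arm $i$. The last round changes the left side by at most $1$. Therefore
\begin{equation}\label{eq:Q}
M_j\le Q_j+Q_1 .
\end{equation}

\textbf{(ii) The noise.} We have $E_sz_{s,j}^2\le w_{s,j}^2/T$. Multiply the increments of $Z_{\cdot,j}$ by the predictable factors $\chi\{w_{s,j}\le v\}$. The resulting martingale has second moment at most $E\min\{w_j,v\}^2$, and it coincides with $Z_{\cdot,j}$ when $w_j\le v$. By Kolmogorov's maximal inequality,
\begin{equation}\label{eq:kol}
P(Z_j^*\ge u,\ w_j\le v)\le u^{-2}E\min\{w_j,v\}^2\qquad\text{for all }u,v>0.
\end{equation}
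Taking $v=u$ and integrating gives
\[
EZ_j^*\le Ew_j+E\int_0^\infty u^{-2}\min\{w_j,u\}^2\,du=3Ew_j .
\]
In particular $EQ_1\le9(2\sqrt T+\bar x)$.

\textbf{(iii) Splitting the arms.} Let $B_0$ attain $\Psi_T(M)$, let $G=\{2,\dots,k\}\setminus B_0$, and put $W=\sum_{j\in G}T/M_j$. These objects are deterministic. Let $B_1=\{j\in G:M_j<2Q_1\}$. By \eqref{eq:Q}, the arms in $G\setminus B_1$ have $Q_j\ge M_j/2$, so
\[
\Psi_T(w)\le\sqrt{T|B_0|}+\sqrt{T|B_1|}+\sum_{j\in G}\frac{T\chi\{Q_j\ge M_j/2\}}{w_j}.
\]
If $Q_j\ge M_j/2$ and $w_j\le M_j/24$, then $Z_j^*\ge M_j/4$. Hence, by \eqref{eq:kol},
\[
E\frac{\chi\{Q_j\ge M_j/2\}}{w_j}=\int_0^\infty P(Q_j\ge M_j/2,\ w_j\le v)\frac{dv}{v^2}\le\frac{16}{M_j^2}\cdot\frac{M_j}{24}+\frac{24}{M_j}\le\frac{25}{M_j}.
\]
Next, $T|B_1|\le2Q_1W$, so $TE|B_1|\le18(2\sqrt T+\bar x)W$. If $\bar x\le2\sqrt T$, the inequality $\sqrt{|B_1|}\le|B_1|$ gives $E\sqrt{T|B_1|}\le72W$. Otherwise Jensen's inequality gives $E\sqrt{T|B_1|}\le6\sqrt{\bar xW}$. Since $\Psi_T(M)=\sqrt{T|B_0|}+W$, the lemma follows.
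\end{proof}

\subsection{Summing Over Blocks}
Let $x^{(r)}$ and $w^{(r)}$ be the values of $x_T$ and $w_T$ in block $r$. Block $r+1$ starts with $x_0=x^{(r)}/6$ and $w_0\ge w^{(r)}/6$, so $\Psi_{2^{r+1}}(w_0)\le12\Psi_{2^r}(w^{(r)})$. Block $0$ starts with $x_0=0$, and $\Psi_1\le\sqrt k$. Add up Lemma~\ref{lem:block} over the blocks that meet $1..n$, dropping the negative term of the last one. The regret against arm $1$ is then at most
\[
38\sqrt k+\sum_{r:\,2^{r+1}\le n}E\Bigl(456\,\Psi_{2^r}(w^{(r)})-\tfrac14x^{(r)}_1\Bigr).
\]
By Lemma~\ref{lem:swing} and the inequality $2736\sqrt{\bar x\Psi}-\bar x/4\le2736^2\Psi$, the $r$-th summand is at most $8\cdot10^6\,\Psi_{2^r}(M_r)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $2\le j\le k$ define
\[
g_j(T)=\min\Bigl\{\sqrt{\frac Tj},\ \frac1{\Delta_j}+\frac{\tau}{\Delta_j\sqrt{jT}}\Bigr\}.
\]
\begin{lemma}\label{lem:psi}
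Let $K\ge1$, and let $Y_2,\dots,Y_k$ be non-negative random variables with $P(Y_j\le u)\le(K(u+\tau)/(T\Delta_j))^2$ for all $u\ge0$. Then $E\Psi_T(Y)\le CK\sum_jg_j(T)$.
\end{lemma}
\begin{proof}
Let $J$ be the largest $j\ge2$ with $\Delta_j<\sqrt{j/T}$, or $J=1$ if there is none. In the definition of $\Psi_T$ take $B=\{2,\dots,J\}\cup B'$, where $B'=\{j:Y_j\le\tau\}$.

For $2\le j\le J$ we have $g_j(T)\ge\sqrt{T/J}$, so $\sqrt{T(J-1)}\le\sqrt2\sum_jg_j(T)$. For $j>J$ we have $g_j(T)\ge1/\Delta_j$, and
\[
E\frac{T\chi\{Y_j>\tau\}}{Y_j}\le T\int_\tau^\infty\min\Bigl\{1,\frac{2Ku}{T\Delta_j}\Bigr\}^2\frac{du}{u^2}\le\frac{4K}{\Delta_j}.
\]
Finally, $P(j\in B')\le q_j^2$ with $q_j=\min\{1,2K\tau/(T\Delta_j)\}$. The $q_j$ are non-increasing, so $\sum_{i=2}^jq_i/\sqrt{i-1}\ge q_j\sqrt{j-1}$. It follows that $\sum_jq_j^2\le(\sum_jq_j/\sqrt{j-1})^2$. By Jensen's inequality,
\[
E\sqrt{T|B'|}\le\sum_jq_j\sqrt{\frac{T}{j-1}}\le2\sqrt2K\sum_jg_j(T).\qedhere
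\]
\end{proof}

Label the arms as in the definition of $\M(\bD,\tau)$. The pay-offs are independent of the player's randomness, so Proposition~\ref{prop:path} applies conditionally on them. By stationarity and Proposition~\ref{prop:conf}, the vector $M_r$ satisfies the hypothesis of Lemma~\ref{lem:psi} with $T=2^r$ and a universal $K$. (The hypothesis is void when $\Delta_j=0$.) Thus
\[
\Reg(n)\le38\sqrt k+C\sum_{j=2}^k\ \sum_{T\le n}g_j(T),
\]
where $T$ runs over the powers of two.

The terms with $T\le n_j$ add up to at most $4\sqrt{\min\{n,n_j\}/j}$. If $n_j<n$, there are at most $1+\log_2(n/n_j)$ further terms, each at most $1/\Delta_j+n_j/\sqrt{jT}$. Since $1/\Delta_j\le\sqrt{n_j/j}$, they add up to at most $5\sqrt{n_j/j}+\log_2(n/n_j)/\Delta_j$. The term $38\sqrt k$ is absorbed because $\sqrt k\le2\sum_{j=2}^kj^{-1/2}$. This proves \eqref{eq:main}.

For \eqref{eq:simple}, use $\sqrt{n_j/j}\le1/\Delta_j+\sqrt{\tau/(j\Delta_j)}$, and then the Cauchy--Schwarz inequality with $\sum_{j=2}^k1/j\le\ln k$. \qed

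\section{Proofs of the Lower Bounds}\label{app:low}
\subsection{Gaps Hidden by Rare Outages}
The choice of alternatives in the next lemma follows Lattimore \cite{Lat}.

\begin{lemma}\label{lem:outage}
Let $\theta_2,\dots,\theta_k\in(0,1)$, and let $m_2,\dots,m_k\in\{1,\dots,n\}$ satisfy $\Sigma:=\sum_im_i\le\min_im_i^2$. Put
\[
q=\min_i\,(1-\theta_i)\bigl(1-\theta_i(1-\lambda)\bigr)^{m_i-1}.
\]
There are $k$ processes driven by the $\lambda$-chain, each having $\mu_1-\mu_i\ge\theta_i/2$ for all $i\ge2$ after relabelling, such that every policy has $\Reg_\pi(n)\ge q\sqrt\Sigma/32$ on one of them. They depend on $\zeta_t$ only through the indicators $\chi\{\zeta_t>\theta_i\}$.
\end{lemma}
\begin{proof}
Let $\epsilon_i=\sqrt\Sigma/(4m_i)\le1/4$. Under $P_1$, arm $1$ has conditional mean $\frac12$ given $\zeta$, and arm $j\ge2$ has conditional mean $(\frac12-\epsilon_j)\chi\{\zeta_t>\theta_j\}$. For $i\ge2$, obtain $P_i$ from $P_1$ by giving arm $i$ conditional mean $\frac12+\epsilon_i$ and arm $1$ conditional mean $\frac12\chi\{\zeta_t>\theta_i\}$. The gap condition holds for $P_1$, and it holds for $P_i$ after swapping arms $1$ and $i$.

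Given $\zeta$, the vector $X_t$ is independent of $\pi_t$. So the regret is the expected sum of the differences between $\mu^*$ and the conditional mean of the arm played. In each of the $k$ processes these differences are non-negative.

Let $A_i=\{\zeta_t>\theta_i\text{ for all }t\le m_i\}$, which has probability at least $q$. Let $N_i$ count the plays of arm $i$ up to time $m_i$, and put $\bar N_i=E_1(N_i|A_i)$. If $\bar N_i\ge1/(128\epsilon_i^2)$ for every $i$, the regret under $P_1$ is at least $q\sum_i1/(128\epsilon_i)=q\sqrt\Sigma/32$.

Otherwise some $i$ has $\bar N_i<1/(128\epsilon_i^2)=m_i^2/(8\Sigma)\le m_i/8$. On $A_i$ and up to time $m_i$, the processes $P_1$ and $P_i$ differ only in arm $i$. Consider the joint laws of $\zeta$ and the first $m_i$ rounds of play, conditioned on $A_i$. By the chain rule, their relative entropy is at most $16\epsilon_i^2\bar N_i\le1/8$. Pinsker's inequality gives $E_i(N_i|A_i)\le m_i/8+m_i/4$. The regret under $P_i$ is therefore at least $\frac58q\epsilon_im_i\ge q\sqrt\Sigma/32$.
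\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{(a)} This is the usual two-point argument \cite[Ch.~16]{LS}. Take i.i.d.\ Bernoulli arms with means $\frac12$ and $\frac12-\Delta_j$, $j\ge2$. For each $i\ge2$ take the alternative in which the mean of arm $i$ is raised to $\frac12+\Delta_i$. All these processes lie in $\M(\bD,\tau)$. Let $N_i$ count the plays of arm $i$ up to time $n$, and let $E$ refer to the first process. The Bretagnolle--Huber inequality for the event $\{N_i>n/2\}$ gives $2R\ge\frac14n\Delta_i\exp(-16\Delta_i^2EN_i)$. Hence, with $y=16R/H>0$,
\[
16R\ge16\sum_i\Delta_iEN_i\ge\sum_i\frac1{\Delta_i}\ln\frac{n\Delta_i}{8R}=\sum_i\frac1{\Delta_i}\ln\frac{2n\Delta_i}H-H\ln y .
\]
As $H\ln y\le Hy=16R$, the claim follows.

\textbf{(b)} Apply Lemma~\ref{lem:outage} with $\lambda=4^{-1/\tau}$ and $\theta_i=2\Delta_i$. The resulting processes lie in $\M(\bD,\tau)$. We have $1-\lambda\le(\ln4)/\tau$, $m_i-1\le\tau/\Delta_i$, and $1-x\ge4^{-x}$ on $[0,\frac12]$. Thus $q\ge\frac12\,4^{-2\ln4}>1/100$.

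For the last assertion, (a) gives $R\ge(H\ln n)/64$ because $n\Delta_i/H\ge\sqrt n$. This suffices if $\tau\le H$. If $\tau>H$, then $\tau H\le\sum_im_i\le2\tau H\le(4\tau)^2\le m_k^2$, and (b) applies. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
Theorem~\ref{thm:main} with $\bD=0$ gives the upper bound $C\sqrt{kn}$. With all $\Delta_i=\Delta$ it gives the other upper bound, since
\[
\sum_{i=2}^k\sqrt{\frac{n_i}i}\le\frac k\Delta+2\sqrt{\frac{k\tau}\Delta},\qquad
\sum_{i=2}^k\ln_+\frac{n\Delta^2}i\le k\ln_+\frac{n\Delta^2}k+\sum_{i=2}^k\ln\frac ki\le k\ln_+\frac{n\Delta^2}k+k .
\]
For the lower bound, suppose first that $n\Delta^2\le k$. Theorem~\ref{thm:lower}(a), applied with the gap $\sqrt{k/n}\in[\Delta,\frac14]$, gives $c\sqrt{kn}$. If $n\Delta^2>k$, part (a) gives $c\frac k\Delta\ln(e+n\Delta^2/k)$. Up to a constant, this dominates $\sqrt{k\tau/\Delta}$ when $\tau/\Delta<k$. When $\tau/\Delta\ge k$, part (b) applies and gives $c\sqrt{k\min\{n,\tau/\Delta\}}$. \qed

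\section{Proof of Theorem~\ref{thm:beta}}\label{app:beta}
\paragraph{Upper bound.} The bound $C\sqrt{kn}$ follows from Proposition~\ref{prop:path} and $\Psi_T\le\sqrt{kT}$.

Let $\tau=\lceil(16/\Delta)^{1/\gamma}\rceil$, so that $\beta_\tau\le\Delta/16$ and Lemma~\ref{lem:median} applies. Fix a suboptimal arm and $u\ge0$, and put $\ell=42(2u+\tau)/\Delta$. For $m\ge\ell$, fill $1..m$ with alternating windows and gaps of length $d=\lceil\sqrt{m\ell}\,\rceil\ge\ell$. There are at least $\lfloor\frac14\sqrt{m/\ell}\rfloor$ windows. If $a_i$ is the probability that the first $i$ of them are $2u$-confined, Lemma~\ref{lem:median} gives $a_{i+1}\le a_i/2+\beta_d$. Hence
\begin{equation}\label{eq:weak}
P(M(m)\le u)\le2^{-\lfloor\frac14\sqrt{m/\ell}\rfloor}+2d^{-\gamma}\le C(\ell/m)^{\gamma/2}.
\end{equation}
The final bound holds trivially for $m<\ell$ as well.

Let $N=\lceil4/\gamma\rceil$. In block $r$, of length $T\ge2N$, place $N$ windows of length $m=\lfloor T/(2N)\rfloor$ separated by gaps of length $m$. Let $Y_j$ be half the largest swing of arm $j$ against the best arm over these windows, so that $M_{r,j}\ge Y_j$. By the triangle inequality, the joint law of the pay-offs in the windows is within $N\beta_m$, in total variation, of the law under which the windows are independent. Under the latter law, \eqref{eq:weak} and $N\ge4/\gamma$ give
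\[
P(Y_j\le u)=P(M(m)\le2u)^N\le C_\gamma\Bigl(\frac{u+\tau}{T\Delta}\Bigr)^2 .
\]
Lemma~\ref{lem:psi} and $\Psi_T\le\sqrt{kT}$ now yield
\[
E\Psi_T(M_r)\le C_\gamma\Bigl(\sum_jg_j(T)+\sqrt k\,T^{1/2-\gamma}\Bigr).
\]
After enlarging $C_\gamma$, this also holds for $T<2N$.

The blocks with $T\le k/\Delta^2$ contribute at most $Ck/\Delta$ to Proposition~\ref{prop:path}, because $\Psi_T\le\sqrt{kT}$. Over the other blocks, the terms $g_j(T)$ are summed as in Appendix~\ref{app:main} and Corollary~\ref{cor:minimax}, with $\tau\le C_\gamma\Delta^{-1/\gamma}$. The remaining terms add up to at most $C_\gamma\sqrt k\,n^{1/2-\gamma}$ if $\gamma<1/2$, and to at most $C\sqrt k\ln(e+n\Delta^2/k)$ otherwise.

\paragraph{Lower bound.} As in Corollary~\ref{cor:minimax}, the i.i.d.\ members of the class give $c\min\{\sqrt{kn},\frac k\Delta\ln(e+n\Delta^2/k)\}$.

For the other two terms we use Lemma~\ref{lem:outage} with a common threshold $\theta$ and $\lambda=e^{-1/s}$. The two-state Markov chain $\chi\{\zeta_t>\theta\}$ has $\beta$-mixing coefficients $2\theta(1-\theta)\lambda^m$. These bound the coefficients of the pay-offs, which are obtained from the chain by independent randomization. Since $x^\gamma e^{-x}\le1$ for $x\ge0$, we have $\beta_m\le m^{-\gamma}$ whenever $2\theta(1-\theta)\le s^{-\gamma}$.

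First take $\theta=2\Delta$, $s=(4\Delta)^{-1/\gamma}$ and $m_i=\min\{n,\lceil s/\Delta\rceil\}$, so that $q\ge1/32$. If $s/\Delta\ge k$, the lemma gives regret at least $c\sqrt{k\min\{n,s/\Delta\}}$. If $s/\Delta<k$, this quantity is at most $ck$ and is covered by the i.i.d.\ bound.

Next take $\theta=1-n^{-\gamma}/2\ge2\Delta$, $s=n$ and $m_i=n$. Then $q\ge(1-\theta)\lambda^n=n^{-\gamma}/(2e)$, and the lemma gives regret at least $c\sqrt k\,n^{1/2-\gamma}$. The minimax regret is at least the average of the three bounds, which completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{ACFN} B. Ab\'el\`es, E. Clerico, H. Flynn and G. Neu. Linear bandits with non-i.i.d.\ noise. arXiv:2505.20017, 2025.
\bibitem{ALNS} A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
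\bibitem{DWZ} C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. \emph{COLT}, 2023.
\bibitem{FGMZ} D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem{GK} S. Gr\"unew\"alder and A. Khaleghi. Approximations of the restless bandit problem. \emph{Journal of Machine Learning Research}; arXiv:1702.06972.
\bibitem{HBAV} T. Hira, V. Boone, U. Ayesta and I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.
\bibitem{Ito} S. Ito. On optimal robustness to adversarial corruption in online decision problems. \emph{NeurIPS}, 2021.
\bibitem{Kh} A. Khaleghi. Restless linear bandits. arXiv:2405.10817, 2024.
\bibitem{Lat} T. Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
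\bibitem{LLZ} H. Liu, K. Liu and Q. Zhao. Logarithmic weak regret of non-Bayesian restless multi-armed bandit. \emph{ICASSP}, 2011.
\bibitem{Pel} M. Peligrad. An invariance principle for $\varphi$-mixing sequences. \emph{Annals of Probability}, 13(4):1304--1313, 1985.
\bibitem{PL} R. Pogodin and T. Lattimore. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. arXiv:1903.07890, 2019.
\bibitem{SS} Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. \emph{ICML}, 2014.
\bibitem{TL} C. Tekin and M. Liu. Online learning of rested and restless bandits. \emph{IEEE Transactions on Information Theory}, 58(8):5588--5611, 2012.
\bibitem{ZBC} O. Zadorozhnyi, G. Blanchard and A. Carpentier. Restless dependent bandits with fading memory. arXiv:1906.10454, 2019.
\bibitem{ZS} J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.
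\end{thebibliography}
\end{document}
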